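# Optimal Dividends with Irreversible Reinsurance: An Explicit Solution, and When Not to Reinsure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer maximizes expected discounted dividends until ruin. It may add reinsurance cover but may not give any up. The reserve follows a Brownian risk model, and the treaties form an arbitrary compact menu with volatility bounded away from zero. When dividends are unrestricted or paid at a bounded rate, we solve the problem explicitly. The value is an envelope of the values of the static treaties, and the optimal policy buys cover only at record lows of the reserve. The formula extends to drawdown constraints on the cover. It shows that a static treaty earns at least half of the optimum, and this constant is sharp. We then ask when irreversible cover is worth buying. With positive drift and no dividend ceiling, it adds value if and only if it can raise the Sharpe ratio of the reserve, whether or not dividends are ratcheted. Under ratcheting with a continuum of dividend rates, non-cheap proportional cover adds nothing once the ceiling exceeds an explicit bound. In the Cramér–Lundberg model with unrestricted dividends, irreversible proportional cover adds nothing for any claim distribution with finite mean, provided the reinsurer's loading is at least the insurer's.

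## 1 Introduction

Since de Finetti (1957), an insurance company has commonly been valued by the expected discounted dividends it pays before ruin. Reinsurance raises this value by trading income for safety. In the Brownian risk model, the optimal trade-off was found by Højgaard and Taksar (1999) for proportional treaties and by Asmussen et al. (2000) for excess-of-loss treaties; see also Radner and Shepp (1996) and Taksar and Zhou (1998). Azcue and Muler (2005) treat the Cramér–Lundberg model. In all these works the insurer buys cover when the reserve falls and drops it when the reserve recovers.

Dividend policies are also hard to reverse. The *ratcheting* constraint, which forbids dividend cuts, was studied by Albrecher et al. (2018, 2022) and Guan and Xu (2024).

*Irreversible* reinsurance forbids dropping cover. Brachetta and Ceci (2021) and Federico et al. (2024) study the timing of a single purchase, and Yan et al. (2022) study repeated purchases. None of them uses the dividend criterion. Boonen and Dela Vega (2024) combine irreversible proportional reinsurance with ratcheted dividends. For finitely many levels, they characterize the value as a viscosity solution and propose policies that add cover when the reserve rises to a threshold. They also suggest drawdown constraints as a topic for further work.

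Their model raises two questions. What replaces the classical solutions when cover cannot be dropped? And is such cover worth buying at all? Our contributions address these in turn.

First, we solve the dividend problem with irreversible reinsurance in the Brownian model, for dividends that are not ratcheted (Theorems 3.1 and 4.1). The menu may be finite or infinite. Its volatility must be bounded away from zero, but no concavity or smoothness is required. Under expected value or mean–variance premiums, it may contain all treaties that meet this bound. If $v_n$ is the value of keeping treaty $n$ forever, the optimal value $V$ satisfies
$$(V^{-1})'=\min_n\,(v_n^{-1})'.$$
In words, each marginal unit of value is produced by the treaty that needs the least capital for it. The optimal retention and dividend boundary are functions of the running minimum of the reserve. One formula covers reversible cover, irreversible cover, and the drawdown constraints between them.

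Second, we determine when the cover is worth buying. With positive drift and no dividend ceiling, it has value exactly when it can raise the ratio of drift to volatility, with or without ratcheting (Theorem 3.3). Proportional cover never does this if the reinsurer's loading is at least the insurer's. If that loading is strictly higher and all dividend rates up to a finite ceiling are allowed, an explicit lower bound on the ceiling makes the cover worthless (Theorem 3.4). The three-dimensional problem of Boonen and Dela Vega then reduces to that of Albrecher et al. (2022). Theorem 3.5 gives the corresponding result for the Cramér–Lundberg model with unrestricted dividends. We do not solve the ratcheted problem outside these cases.

The closest solved problems that we know are those of Décamps and Villeneuve (2007), who allow one irreversible switch to a higher drift, and Ly Vath et al. (2008), who allow costly reversible switches. Ferrari and Rodosthenous (2025) and Décamps et al. (2025) solve singular control problems in which the running minimum is part of the reward. Here it arises from the constraint. Parametrizing the value function through its derivatives follows Højgaard and Taksar (1999). The threshold argument behind Theorem 3.2 is modeled on prophet inequalities (Samuel-Cahn, 1984). Static treaties under a dividend barrier were compared numerically by Dickson and Waters (2004).

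Section 2 sets up the model and Section 3 states the main results. Section 4 constructs the optimal strategy, Section 5 gives examples, and Section 6 concludes. Appendix A contains the intermediate lemmas, Appendix B the proofs for the Brownian model, and Appendix C the proof for the Cramér–Lundberg model.

## 2 Model

Claims arrive at rate $\lambda$ and are distributed as $Z>0$. In the diffusion approximation, set $\sigma^2=\lambda\mathbb E Z^2<\infty$, and label a treaty by its *retention level* $a$, the fraction of the standard deviation that the insurer keeps. The available levels form a compact set $\mathscr A\subset(0,1]$. The drift under level $a$ is $m(a)$, where $m:\mathscr A\to\mathbb R$ is continuous. With cumulative dividends $D$, the reserve satisfies
$$dX_t=m(A_t)\,dt+\sigma A_t\,dW_t-dD_t,\qquad X_{0-}=x\ge0. \tag{2.1}$$
Proportional reinsurance corresponds to
$$m(a)=\mu a-b, \tag{2.2}$$
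where $\mu>0$, and $b>0$ when the reinsurer's loading exceeds the insurer's.

A *commitment function* is a continuous nondecreasing map $h:\mathscr A\to\mathscr A$ with $h(n)\ge n$. Once the insurer has used level $n$, it may never again exceed $h(n)$. Put $S_n=\mathscr A\cap[n,h(n)]$. There are three main examples:

- $h(n)=n$ is irreversible reinsurance.
- $h\equiv\max\mathscr A$ is reversible reinsurance.
- $h(n)=1-d(1-n)$ on $\mathscr A=[\underline a,1]$ is a drawdown constraint. The cover $1-A_t$ must stay above the fraction $d\in[0,1]$ of its past maximum.

Fix a dividend ceiling $\bar c\in(0,\infty]$ and an initial level $a\in\mathscr A$. A policy consists of a filtered probability space, a Brownian motion $W$, and progressively measurable processes $(N,A,D)$. It is admissible if:

1. the commitment level $N$ is $\mathscr A$-valued, right-continuous and nonincreasing, $N_0\le a$, and $A_t\in S_{N_t}$ for almost every $t$;
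2. $D$ is right-continuous and nondecreasing, $D_{0-}=0$, and no lump sum exceeds the reserve;
3. when $\bar c<\infty$, $dD_t=C_t\,dt$ with $0\le C_t\le\bar c$.

With $q>0$ and $\tau=\inf\{t:X_t\le0\}$, the optimal value function is
$$V(x,a)=\sup\,\mathbb E\int_{[0,\tau]}e^{-qt}\,dD_t .$$

The *ratcheted* value $V^R(x,a,c)$ is defined for $h(n)=n$ by also requiring $C$ to be right-continuous and nondecreasing with values in $[c,\bar c]$, where $c\ge0$. For $\bar c=\infty$, it is the increasing limit over finite ceilings. We write $w_a(x,c)$ for the ratcheted value when $A\equiv a$ and $C$ is adapted to $W$. Finally,
$$\mathcal L^{a,c}\varphi=\tfrac12\sigma^2a^2\varphi''+(m(a)-c)\varphi'-q\varphi+c .$$

The next proposition shows that (2.1) includes the design of the treaty. The family $R_k$ is known from reversible models (Hipp and Taksar, 2010; Liang et al., 2020). What matters here is that it is nested.

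**Proposition 2.1.** *Suppose the insurer starts without cover. It may retain any measurable amount $0\le R(Z)\le Z$ with $\mathbb ER(Z)^2\ge\underline a^2\,\mathbb EZ^2$, where $\underline a>0$. Suppose that ceding $I=Z-R(Z)$ costs $\lambda\mathbb E[(1+\theta)I+\frac\eta2I^2]$ per unit time, where $\theta>0$ and $\eta\ge0$. If the retention function must decrease pointwise over time, then nothing is lost by using only*
$$R_k(z)=\min\{z,(\theta+\eta z)/k\},\qquad k\ge\eta,$$
*where $R_0(z)=z$. The problem becomes (2.1) with $\mathscr A=[\underline a,1]$ and $h(n)=n$. For $\eta=0$, these are the excess-of-loss treaties.*

## 3 Main Results

Throughout, $n\le a$ means $n\in\mathscr A$ and $n\le a$. We write $\bar u=\bar c/q$.

### 3.1 Frozen Commitment Case

Let $v_n(x)$ be the value when $N\equiv n$. Under irreversibility, this is the value of the static treaty $n$. We describe $v_n$ through its slope as a function of its level. Define
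$$\Gamma_n(r)=\max_{a\in S_n}\frac{2(m(a)-r)^+}{\sigma^2a^2}\quad(r\in\mathbb R),\qquad f_n(r)=\frac{\Gamma_n(r)}{q+r\Gamma_n(r)}\quad(r\ge0).$$
If $\bar c=\infty$, let $r_n=\max_{S_n}m$. If $\bar c<\infty$, let $r_n=\bar c-q/\gamma_n$, where $\gamma_n$ is the unique positive solution of
$$\frac q\gamma+\max_{a\in S_n}\Big\{m(a)-\tfrac12\sigma^2a^2\gamma\Big\}=\bar c. \tag{3.1}$$
For $r\ge0$, set
$$F_n(r)=\int_{r\wedge r_n}^{r_n}f_n(t)\,dt .$$
Define $P_n:[0,\bar u)\to(0,\infty)$ by
$$P_n\Big(\frac rq\,e^{F_n(r)}\Big)=e^{F_n(r)}\qquad\text{for }0\le r\le r_n, \tag{3.2}$$
and, for $u\ge r_n^+/q$, by
$$P_n(u)=1\ \ \text{if }\bar c=\infty,\qquad P_n(u)=\gamma_n(\bar u-u)\ \ \text{if }\bar c<\infty. \tag{3.3}$$
Then $v_n'=P_n(v_n)$ and $v_n(0)=0$. This is the classical solution in parametric form, and it also follows from Appendix B with $N$ held constant.

### 3.2 General Case

**Theorem 3.1.** *For every commitment function $h$ and every $\bar c\in(0,\infty]$, the value $V(x,a)$ is attained and is determined by*
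$$x=\int_0^{V(x,a)}\frac{du}{\max_{n\le a}P_n(u)} . \tag{3.4}$$
*If $\bar c=\infty$ and $F=\max_{n\le a}F_n$, then the graph of $V(\cdot,a)$ is the curve*
$$x=\frac1q\Big(r+rF(r)-\int_0^rF(t)\,dt\Big),\qquad V=\frac rq\,e^{F(r)},\qquad r\ge0. \tag{3.5}$$

**Remark 3.1.** Take $\bar c=\infty$ and $a=\max\mathscr A$, and let
$$f(n,t)=\frac{(m(n)-t)^+}{\frac12q\sigma^2n^2+t(m(n)-t)^+}.$$
The reversible and irreversible values are both given by (3.5), with
$$F^{\rm rev}(r)=\int_r^\infty\max_nf(n,t)\,dt,\qquad F^{\rm irr}(r)=\max_n\int_r^\infty f(n,t)\,dt .$$
Irreversibility therefore moves the maximum outside the integral. For large $x$, its cost is $q^{-1}\int_0^\infty(F^{\rm rev}-F^{\rm irr})\,dr$.

The next result bounds the gain from buying cover in stages.

**Theorem 3.2.** *In the setting of Theorem 3.1,*
$$\max_{n\le a}v_n(x)\le V(x,a)\le2\max_{n\le a}v_n(x).$$
*The constant $2$ cannot be improved, even for $h(n)=n$, $\bar c=\infty$ and two treaties.*

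### 3.3 When Irreversible Cover Has Value

**Theorem 3.3.** *Let $h(n)=n$, $\bar c=\infty$ and $m(a)>0$. The following are equivalent:*

1. *$m(n)/n\le m(a)/a$ for all $n\le a$;*
2. *$V(x,a)=v_a(x)$ for all $x$;*
3. *$V^R(x,a,c)=w_a(x,c)$ for all $x$ and $c$.*

Condition 1 holds for (2.2) whenever $b\ge0$. The next theorem allows a finite ceiling, as in Boonen and Dela Vega (2024), with all dividend rates in $[0,\bar c]$ available.

**Theorem 3.4.** *Let $m(a)=\mu a-b$ with $0<b<\mu$, and let $\bar c<\infty$ satisfy*
$$b\,\bar c\ge\mu^2+q\sigma^2. \tag{3.6}$$
*Then $V^R(x,a,c)=w_a(x,c)$ for all $x\ge0$, $a\in\mathscr A$ and $c\in[0,\bar c]$.*

The phenomenon is not caused by the diffusion approximation. Consider the Cramér–Lundberg reserve with claim times $T_i$,
$$X_t=x+\int_0^t\big(pA_s-b(1-A_s)\big)\,ds-\sum_{T_i\le t}A_{T_i-}Z_i-D_t .$$
Here $p>\lambda\mathbb EZ$, the retained proportion $A$ is adapted, right-continuous and nonincreasing in $[0,1]$, and ruin occurs when $X<0$. As in (2.2), $b\ge0$ means that the reinsurer's loading is at least the insurer's.

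**Theorem 3.5.** *Let $b\ge0$ and let dividends be unrestricted. For every claim distribution with finite mean and every $x\ge0$, the optimal value equals the optimal value with $A\equiv1$.*

## 4 Derivation of the Optimal Strategy

The idea behind (3.4) is as follows. Between purchases of cover, the value solves an autonomous equation in $x$, so it should be a translate of some $v_n$. Translation does not change the curve $(v_n,v_n')$, which is the graph of $P_n$. At a purchase, both value and slope should match. The company should thus move from one curve to the next along their upper envelope.

To make this precise, let $P(u,a)=\max_{n\le a}P_n(u)$ and define $\Phi$ by
$$\Phi_x(x,a)=P(\Phi(x,a),a),\qquad\Phi(0,a)=0 .$$
Fix $a$ and write $U=\Phi(\cdot,a)$. Let $\nu(y)$ be the largest maximizer of $P_n(U(y))$ over $n\le a$.

Lemma A.2(iii) shows that a curve with a higher index, once on top, stays on top. Hence $\nu$ is nondecreasing. It is right-continuous because limits of maximizers are maximizers. The same lemma gives
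$$\Phi(x,n)=U(x)\qquad\text{for }x\le y\text{ and }\nu(y)\le n\le a, \tag{4.1}$$
$$\Phi_x(x,\nu(y))=P_{\nu(y)}\big(\Phi(x,\nu(y))\big)\qquad\text{for }x\ge y. \tag{4.2}$$

Define the dividend boundary
$$B(y)=\inf\{x\ge y:\Phi_x(x,\nu(y))\le1\},$$
and let $\beta=\inf\{y\ge0:U'(y)\le1\}$. Put
$$\rho(u,p)=\frac{qu-\bar c\,(1-p)^+}{p},$$
where the term containing $\bar c$ is omitted when $\bar c=\infty$. For $x\ge y$, let $\alpha(x,y)$ be the largest maximizer of $(m(a')-r)/a'^2$ over $a'\in S_{\nu(y)}$, where $r=\rho(\Phi,\Phi_x)$ is evaluated at $(x,\nu(y))$. Under irreversibility, $\alpha(x,y)=\nu(y)$.

**Theorem 4.1.** *Let $M_t=\min_{0\le s\le t}X_s$. There is an admissible policy with the following properties, and it is optimal for $V(x,a)$.*

1. *For almost every $t$, $N_t=\nu(M_t)$ and $A_t=\alpha(X_t,M_t)$.*
2. *If $\bar c<\infty$, dividends are paid at rate $\bar c\,\mathbf 1_{\{X_t\ge B(M_t)\}}$.*
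3. *If $\bar c=\infty$, the amount $(x-\beta)^+$ is paid at time $0$, and afterwards $X$ is reflected downward at $B(M_t)$.*

**Remark 4.1.** Under irreversibility, cover is bought only when the reserve sets a new low. If also $\bar c=\infty$ and $m(a)>0$, then (B.3) below shows that $\nu(0)$ maximizes the Sharpe ratio $m(n)/(\sigma n)$. The insurer therefore never reinsures beyond that treaty, even close to ruin.

## 5 Numerical Illustrations

Let $q=0.1$, $\sigma^2=20$, $\bar c=\infty$ and $\mathscr A=\{n,1\}$ with $n=10^{-1/2}$. Take $m(n)=0.9$ and $m(1)=1.5$. Below their barriers $4.19$ and $11.09$, the static values are
$$v_n(x)=5.981\,(e^{x/10}-e^{-x}),\qquad v_1(x)=9.190\,(e^{x/20}-e^{-x/5}).$$
The curves $P_n$ and $P_1$ cross at $u=6.76$. The irreversible insurer therefore starts with the barrier $9.51$. When its reserve first falls to $2.18$, it buys the cover and lowers the barrier to $4.19$.

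| $x$ | 1 | 2 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Never reinsure | 2.14 | 4.00 | 7.10 | 9.64 | 13.91 |
| Reinsure at once | 4.41 | 6.50 | 8.81 | 10.81 | 14.81 |
| Optimal irreversible | 4.41 | 6.50 | 9.14 | 11.41 | 15.49 |
| Optimal reversible | 5.07 | 7.46 | 10.12 | 12.29 | 16.33 |

Next, consider excess-of-loss cover above a level $d$ under the expected value principle, with $m(1)>0$. The drift falls by $\theta\lambda\mathbb E(Z-d)^+$, while
$$1-a\ge\tfrac12(1-a^2)\ge d\,\mathbb E(Z-d)^+/\mathbb EZ^2 .$$
The Sharpe ratio thus rises whenever $d>\theta\sigma^2/m(1)$ and $\mathbb P(Z>d)>0$. By Theorem 3.3, for unbounded claims and no dividend ceiling, irreversible excess-of-loss cover has value at every loading. Proportional cover with $b\ge0$ has none.

Finally, suppose a ratcheted dividend has reached a finite ceiling. Lemma A.3(ii) gives
$$V^R(x,a,\bar c)=\bar u(1-e^{-\gamma x}),\qquad\gamma=\max_{n\le a}\gamma_n,$$
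so a constant retention is optimal. In Example 1 of Boonen and Dela Vega (2024), $\gamma_{0.9}\approx0.138$ and $\gamma_{0.8}\approx0.080$. The retention should therefore not be lowered at the threshold $348.5$ reported there. At that reserve, the two static values differ by less than $10^{-10}$. We do not use the threshold theorem of that paper.

## 6 Conclusion

In the Brownian risk model without ratcheting, the dividend problem with irreversible reinsurance reduces to an envelope of static solutions, and cover is bought at record lows. Without a dividend ceiling, the Sharpe ratio decides whether the cover has value, and this remains true under ratcheting. Natural next steps are an explicit solution with ratcheting when the cover does have value, and the design of irreversible non-proportional treaties in the Cramér–Lundberg model.

## Appendix A Proofs of Section 2 and Intermediate Lemmas

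**Proof of Proposition 2.1.** For each $z$, the number $R_k(z)$ minimizes
$$\theta(z-R)+\tfrac\eta2(z-R)^2+\tfrac{k-\eta}2R^2$$
over $R\in[0,z]$. Hence $R_k$ has the largest drift among treaties with the same variance. It decreases pointwise and continuously in $k$, and its variance runs through $(0,\sigma^2]$.

Along an irreversible policy, the variance is nonincreasing. Replace each treaty by the $R_k$ of equal variance, and keep the same dividends. The new policy is irreversible, and its reserve is pathwise at least as large. ∎

Write $\rho_n(u)=\rho(u,P_n(u))$.

**Lemma A.1.** *The functions $\Gamma_n(r)$ and $P_n(u)$ are jointly continuous in both variables. Each $\Gamma_n$ is nonincreasing and Lipschitz, each $\rho_n$ is nondecreasing, and*
$$P_n'(u)=-\Gamma_n(\rho_n(u)). \tag{A.1}$$
*Moreover, $P_n$ and $P_n'$ are bounded uniformly in $n$.*

*Proof.* Every point of $S_n$ lies within $|n-k|\vee|h(n)-h(k)|$ of $S_k$. This gives the continuity in $n$ of $\Gamma_n$, $r_n$, $\gamma_n$ and $F_n$.

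Along the curve $(u,p)=(re^{F_n(r)}/q,\,e^{F_n(r)})$ in (3.2), we have
$$\frac{du}{dr}=\frac{e^{F_n(r)}}{q+r\Gamma_n(r)}>0,\qquad\frac{dp}{du}=-\Gamma_n(r),\qquad\rho(u,p)=r .$$
The curve ends at $(r_n/q,1)$, where (3.3) begins.

On the part (3.3) with $\bar c=\infty$, we have $\rho_n=qu\ge r_n$ and $\Gamma_n(\rho_n)=0$. With $\bar c<\infty$, we have $\rho_n=r_n$, and (3.1) says that $\Gamma_n(r_n)=\gamma_n$. This proves (A.1) and the monotonicity of $\rho_n$. The remaining claims follow from the strict monotonicity of $u$ in $r$ and the compactness of $\mathscr A$. ∎

The next lemma is the key to the envelope formula.

**Lemma A.2.** *Let $k<n$ belong to $\mathscr A$.*

(i) *If $\Gamma_n(r)>\Gamma_k(r)$, then $\Gamma_n\ge\Gamma_k$ on $[r,\infty)$.*

(ii) *If $P_k(u_0)\ge P_n(u_0)$, then $\Gamma_k(\rho_k(u_0))\ge\Gamma_n(\rho_k(u_0))$.*

(iii) *If $P_n(u_0)\ge P_k(u_0)$, then $P_n\ge P_k$ on $[u_0,\bar u)$.*

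*Proof.* (i) Let $a\in S_n$ attain $\Gamma_n(r)$. Then $a\notin S_k$, so $a>h(k)\ge a'$ for every $a'\in S_k$. The affine function $t\mapsto(m(a)-t)/a^2$ exceeds $t\mapsto(m(a')-t)/a'^2$ at $r$ and decreases more slowly.

(ii) Put $\Delta=P_k-P_n$. By (A.1) and the local Lipschitz continuity of $\rho$,
$$\Delta'=e+l\Delta,\qquad e=\Gamma_n(\rho_k)-\Gamma_k(\rho_k), \tag{A.2}$$
where $l$ is locally bounded.

Suppose that $\Delta(u_0)\ge0$ and $e(u_0)>0$. Since $\rho_k$ is nondecreasing, (i) gives $e\ge0$ on $[u_0,\bar u)$. Variation of constants then gives $\Delta>0$ on $(u_0,\bar u)$.

If $\bar c=\infty$, this contradicts (3.3). If $\bar c<\infty$, then (3.3) gives $\gamma_k>\gamma_n$, and so $r_k>r_n$. Since $\rho_k=r_k$ near $\bar u$, we obtain the contradiction
$$\gamma_n=\Gamma_n(r_n)\ge\Gamma_n(r_k)\ge\Gamma_k(r_k)=\gamma_k .$$

(iii) By (ii), $e\le0$ wherever $\Delta\ge0$. Hence (A.2) and Gronwall's inequality prevent $\Delta$ from becoming positive. ∎

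From now on, differential inequalities hold in the sense of distributions on $(0,\infty)$. Fix a smooth probability density $\phi$ supported in $(0,1)$, and write
$$\varphi^\varepsilon(x)=\int\varphi(x+\varepsilon y)\phi(y)\,dy .$$

**Lemma A.3.** *Let $\varphi\ge0$ be continuous in $x>0$ and nondecreasing in $a$. Suppose that $\varphi$ or $\varphi-x$ is bounded.*

(i) *If $\mathcal L^{a',c}\varphi(\cdot,a)\le0$ for all $a$, all $a'\in S_a$ and all finite $c\in[0,\bar c]$, then $V\le\varphi$.*

(ii) *If $\varphi(x,a,c)$ is nonincreasing in $c$ and $\mathcal L^{a,c}\varphi(\cdot,a,c)\le0$ for all $a,c$, then $V^R\le\varphi$.*

*Proof.* The function $\varphi^\varepsilon$ satisfies the same inequalities pointwise, and its first two $x$-derivatives are uniformly bounded. In (i) with $\bar c=\infty$, letting $c\to\infty$ gives $\varphi^\varepsilon_x\ge1$.

For (i), fix a policy and $\delta>0$. Round $N_t$ up to a finite subset of $\mathscr A\cap(0,a]$, with error at most $\delta$. The rounded process $N^\delta$ is right-continuous and nonincreasing. The level $A_t\vee N^\delta_t$ belongs to $S_{N^\delta_t}$ and lies within $\delta$ of $A_t$. Hence
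$$\mathcal L^{A_t,c}\varphi^\varepsilon(X_t,N_t^\delta)\le o(1)$$
uniformly as $\delta\to0$.

Apply Itô's formula to $e^{-qt}\varphi^\varepsilon(X_t,N^\delta_t)$ between the finitely many jumps of $N^\delta$. These jumps can only lower $\varphi^\varepsilon$. Since $\varphi^\varepsilon\ge0$, the payoff is at most $\varphi^\varepsilon(x,a)+o(1)$. Let $\delta\to0$ and then $\varepsilon\to0$.

For (ii), round $A$ up and the bounded process $C$ down, and argue in the same way. ∎

For the last lemma, fix $a$ and $\bar c<\infty$. Write $s=\sigma a$, $m=m(a)$, $w=w_a$ and $\mathcal L^c=\mathcal L^{a,c}$. Let $\gamma>0$ solve $\frac12s^2\gamma^2+(\bar c-m)\gamma=q$, and put
$$g(x)=w(x,\bar c)=\bar u(1-e^{-\gamma x}),\qquad x_0=\inf\{x\ge0:g'(x)\le1\}.$$
Then $\mathcal L^cg=(\bar c-c)(g'-1)$, and $x_0>0$ if and only if $m>s^2\gamma/2$.

For $m>0$, we use the following facts from Albrecher et al. (2022, Lemma 2.1 and Propositions 2.2 and 2.3). The function $w$ is bounded, Lipschitz, nondecreasing in $x$ and nonincreasing in $c$. For stopping times $T\le\tau$,
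$$w(x,c)=\sup_C\mathbb E\Big[\int_0^Te^{-qt}C_t\,dt+e^{-qT}w(X_T,C_T)\Big]. \tag{A.3}$$

**Lemma A.4.** *For each $c\in[0,\bar c]$:*

(i) *$\mathcal L^cw(\cdot,c)\le0$;*

(ii) *$w(\cdot,c)-g$ is nonnegative, and it is nonincreasing on $[x_0,\infty)$;*

(iii) *$w(x,c)/x$ is nonincreasing on $(0,\infty)$.*

*Proof.* If $x_0=0$, then Lemma A.3(ii) gives $w=g$ and all claims hold. Assume $x_0>0$.

(i) Apply (A.3) at $x+\varepsilon y$ with $C\equiv c$. Stop at time $t$ or when the reserve started from $x$ is ruined, whichever is first. Averaging over $y$ and letting $t\to0$ gives $\mathcal L^cw^\varepsilon\le0$. Now let $\varepsilon\to0$.

(ii) Clearly $w\ge g$. For $x_0\le x<y$, start from $y$ and let $T$ be the hitting time of $x$. Since $\mathcal L^{c'}g\le0$ on $[x_0,\infty)$ for all $c'\le\bar c$, Itô's formula and (A.3) give
$$w(y,c)-g(y)\le\sup_C\mathbb E[e^{-qT}]\,\big(w(x,c)-g(x)\big)\le w(x,c)-g(x).$$

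(iii) On $[x_0,\infty)$, the claim follows from (ii) and the concavity of $g$. Let $0<x<y\le x_0$ and put $k=w(y,c)/y$. Then $k\ge g(y)/y\ge1$. We must show that $w(x,c)\ge kx$.

For $\ell(z)=kz$, we have
$$\mathcal L^{c'}\ell(z)=k(m-qz)-c'(k-1).$$
Let $z_0$ be the zero of $\mathcal L^c\ell$. Then $\mathcal L^c\ell\ge0$ below $z_0$, and $\mathcal L^{c'}\ell\le0$ above $z_0$ for all $c'\ge c$.

Suppose first that $x\ge z_0$. With $T$ as in (ii),
$$0=w(y,c)-ky\le\sup_C\big\{\mathbb E[e^{-qT}]\,(w(x,c)-kx)\big\}.$$
Dividends only shorten $T$, so $\mathbb E[e^{-qT}]$ is bounded away from zero. Hence $w(x,c)\ge kx$.

Suppose now that $x<z_0$, and put $z=y\wedge z_0$. By the first case, $w(z,c)\ge kz$. Start from $x$ and pay $c$ until the reserve leaves $(0,z)$. Since $\mathcal L^c\ell\ge0$ there, (A.3) gives $w(x,c)\ge kx$. ∎

## Appendix B Proofs of the Results in Sections 3 and 4

**Proof of Theorems 3.1 and 4.1.** By Lemma A.1, $P(\cdot,a)$ is positive, bounded, nonincreasing and Lipschitz. It equals $1$ for large $u$ if $\bar c=\infty$, and it vanishes linearly at $\bar u$ otherwise. Hence $\Phi(\cdot,a)$ is a concave bijection from $[0,\infty)$ onto $[0,\bar u)$ with a Lipschitz derivative. Both $\Phi$ and $\Phi_x$ are continuous in $a$, and $\Phi$ is nondecreasing in $a$. Formula (3.4) is the statement $V=\Phi$.

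(Part I) We show that $V\le\Phi$. For almost every $x$, the function $P(\cdot,a)$ is differentiable at $u=\Phi(x,a)$. Let $k\le a$ attain the maximum at $u$. Since $P(\cdot,a)$ touches $P_k$ from above, their derivatives agree at $u$. With $r=\rho(\Phi,\Phi_x)=\rho_k(u)$, equation (A.1) and Lemma A.2(ii) give
$$-\Phi_{xx}/\Phi_x=\Gamma_k(r)\ge\Gamma_a(r).$$
For every $a'\in S_a$, it follows that
$$\tfrac12\sigma^2a'^2\Phi_{xx}+m(a')\Phi_x\le r\Phi_x=q\Phi-\bar c(1-\Phi_x)^+. \tag{B.1}$$
When $\bar c=\infty$, the last term is absent and $\Phi_x\ge1$. In both cases, Lemma A.3(i) applies.

(Part II) We construct the policy. Its coefficients are bounded Borel functions of $(X,M)$, and the volatility is bounded away from zero. It therefore suffices to construct a process with unit volatility and no drift. A time change then produces the volatility $\sigma\alpha$, and Girsanov's theorem adds the drift. For $\bar c<\infty$, this process is simply a Brownian motion.

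Let $\bar c=\infty$. If $\beta=0$, then $U(x)=x$ and all reserves are paid at once, so assume $\beta>0$. Suppose first that $x<\beta$. For $y\le x$, we have $\Phi_x(y,\nu(y))=U'(y)\ge U'(x)>1$. Since $\Phi_{xx}$ is uniformly bounded, $B(y)-y$ is bounded away from zero on $[0,x]$.

Run a Brownian motion freely until $X=B(M)$. Reflect it at this fixed level until $X=M$, and repeat. Each cycle needs an oscillation of fixed positive size, so the cycles do not accumulate.

To start from $\beta$, take $0=y_0<y_1<\cdots\uparrow\beta$. Take independent solutions, the $k$th started from $y_k$ and stopped at the time $T_k$ when it reaches $y_{k-1}$. Running pieces $k,k-1,\dots,1$ in succession gives a solution started from $y_k$.

All these solutions stay in one bounded interval. For large $L$, the generator applied to the increasing function $1-e^{-Lx}$ is bounded above there by a negative constant. The expected ruin times are thus bounded, and $\sum_k\mathbb ET_k<\infty$.

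By Doob's inequality, the martingale parts of the pieces are summable uniformly in time. The expected dividends of the pieces are summable too. We may therefore run all the pieces in decreasing order of $k$, which gives a continuous solution started from $\beta$. Its driving process is the $L^2$-limit of the martingales obtained by suppressing the pieces with index above $k$. By Lévy's characterization, it is a Brownian motion.

In all cases, let $N$ be the right-continuous version of $\nu(M)$. The policy is then admissible.

(Part III) We show that the policy earns $U(x)$. If $\bar c=\infty$, then $U$ has slope $1$ beyond $\beta$, so we may assume $x\le\beta$.

Let $M_t^j=x\wedge2^{-j}\lceil2^jM_t\rceil$. When $M^j$ jumps to a value $y$, we have $X=y$. By (4.1), the process $\Phi(X_t,\nu(M^j_t))$ does not jump, and it starts from $U(x)$. For $T=\tau\wedge t_0$, Itô's formula gives
$$U(x)=\mathbb E\Big[e^{-qT}\Phi+\int_0^Te^{-qt}\big(\Phi_x\,dD_t-\mathcal L^{A_t,0}\Phi\,dt\big)\Big], \tag{B.2}$$
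where $\Phi$ and its derivatives are evaluated along $(X,\nu(M^j))$.

As $j\to\infty$, right-continuity gives $\nu(M^j_t)\to\nu(M_t)$. By the occupation time formula, $X_t>M_t$ for almost every $t$. For such $t$ and large $j$, (4.2) and (A.1) give
$$\Phi_{xx}=-\Gamma_{\nu(M^j_t)}\big(\rho(\Phi,\Phi_x)\big)\,\Phi_x ,$$
and the right-hand side converges. By dominated convergence, (B.2) holds with $M$ in place of $M^j$.

Along the optimal path, $r=\rho(\Phi,\Phi_x)\le r_{\nu(M_t)}$, so the positive part in the definition of $\Gamma$ is inactive at the maximizer. Hence $a'=A_t$ gives equality in (B.1).

If $\bar c<\infty$, this means $\mathcal L^{A_t,0}\Phi=C_t(\Phi_x-1)$. If $\bar c=\infty$, it means $\mathcal L^{A_t,0}\Phi=0$, and $\Phi_x=1$ wherever $D$ increases. In both cases, the integrand in (B.2) is $e^{-qt}\,dD_t$. The first term of (B.2) vanishes as $t_0\to\infty$, because $\Phi$ is zero at $0$ and grows at most linearly. Thus $V=\Phi$.

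(Part IV) Let $\bar c=\infty$. Then (3.2) holds for every $r\ge0$, so the graph of $P_n$ meets the ray $qu=rp$ at height $e^{F_n(r)}$. All these graphs are nonincreasing. Their upper envelope therefore meets the ray at $p=e^{F(r)}$ and $u=re^{F(r)}/q$. Integrating $dx=du/p=q^{-1}(1+rF'(r))\,dr$ gives (3.5). ∎

For $h(n)=n$, $\bar c=\infty$ and $m(n)>0$, substituting $r=m(n)t$ gives
$$\ln P_n(0)=F_n(0)=\int_0^1\frac{(1-t)\,dt}{q/(2\varsigma^2)+t(1-t)},\qquad\varsigma=\frac{m(n)}{\sigma n}. \tag{B.3}$$
This expression increases strictly from $0$ to $\infty$ with $\varsigma$. If $m(n)\le0$, then $P_n\equiv1$.

**Proof of Theorem 3.2.** The first inequality is clear. Choose $u$ with $u=xP(u,a)$, and let $n$ attain the maximum at $u$. Since $P_n$ is nonincreasing,
$$v_n^{-1}(u)\le u/P_n(u)=x,$$
so $v_n(x)\ge u$. The tangent to the concave function $V(\cdot,a)$ at level $u$ gives $V(x,a)\le u+xP(u,a)=2u$.

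For sharpness, take $q=1$, $\sigma=1/\varepsilon$ and $\mathscr A=\{\varepsilon^2,1\}$, with $m(\varepsilon^2)=1$ and $m(1)=\varsigma/\varepsilon$. By (B.3), $K=P_1(0)$ depends only on $\varsigma$. Since $v_1(x)\le Kx$ and $v_{\varepsilon^2}(x)\le x+1$, both static values at $x=1/K$ are at most $1+1/K$.

Let $\varepsilon\to0$. By scaling, $P_1\to K$ locally uniformly. Also, $F_{\varepsilon^2}(r)\to\ln(1/r)$ for $0<r<1$, so $P_{\varepsilon^2}(u)\to\infty$ for $u<1$. By (3.4), $\liminf V(1/K,1)\ge2$. Finally, $K\to\infty$ as $\varsigma\to\infty$. ∎

**Proof of Theorem 3.3.** By (3.4) and Lemma A.2(iii), statement 2 holds exactly when $P_a(0)\ge P_n(0)$ for all $n\le a$. By (B.3), this is statement 1.

Assume statement 1. Parts (i) and (iii) of Lemma A.4 pass to the limit $\bar c\to\infty$. In the limit, $x\le w_a\le x+m(a)/q$. Moreover, $w_a$ is continuous in $x>0$, since it is nondecreasing and $w_a/x$ is nonincreasing. For $n\le a$, set
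$$\varphi(x,n,c)=\frac na\,w_a\Big(\frac{ax}n,\frac{ac}n\Big).$$
This function is nonincreasing in $c$. It is nondecreasing in $n$ by Lemma A.4(iii) and the monotonicity of $w_a$ in $c$.

By scaling, $\varphi(\cdot,n,c)$ satisfies the inequality of Lemma A.4(i) for volatility $\sigma n$ and drift $n\,m(a)/a$. Since $\varphi_x\ge0$, it also satisfies it for the smaller drift $m(n)$. Lemma A.3(ii) now gives statement 3.

Conversely, let $\hat w(x;\varsigma)$ be the ratcheted value for unit volatility, drift $\varsigma>0$ and $c=0$. By Lemma A.4(iii), the limit $K(\varsigma)=\lim_{x\downarrow0}\hat w(x;\varsigma)/x$ exists. It is finite because the value without ratcheting is Lipschitz. It exceeds $1$ because $g'(0)>1$ for large ceilings.

By Itô's formula, a policy $C$ has payoff
$$J=x+\mathbb E\int_0^\tau e^{-qt}(\varsigma-qX_t)\,dt\le x+\varsigma\,\mathbb E\int_0^\tau e^{-qt}\,dt .$$
With drift $\varsigma'>\varsigma$, the policy $C+\varsigma'-\varsigma$ produces the same reserve. Its payoff $J'$ therefore satisfies $J'-x\ge(\varsigma'/\varsigma)(J-x)$. Hence $K(\varsigma')>K(\varsigma)$.

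By scaling, $w_n(x,0)/x\to K(m(n)/(\sigma n))$ as $x\downarrow0$. If statement 1 fails at $n$, then $V^R(x,a,0)\ge w_n(x,0)>w_a(x,0)$ for small $x$. ∎

**Proof of Theorem 3.4.** By Lemmas A.3(ii) and A.4(i), it suffices to show that $w_a(x,c)$ is nondecreasing in $a\in(0,1]$. We prove that, for $\xi=1-\varepsilon\in(0,1)$,
$$w_{\xi a}\le w_a+K\varepsilon\ln(1/\xi), \tag{B.4}$$
where $K$ is locally bounded in $a$. Given $a'<a$, apply (B.4) $j$ times with $\xi=(a'/a)^{1/j}$. The total error tends to zero as $j\to\infty$, and so $w_{a'}\le w_a$.

Use the notation of Lemma A.4 for level $a$. Level $\xi a$ has volatility $\xi s$ and drift $\xi m-\varepsilon b$. By (3.6), $\bar c>\mu+q\sigma^2/\mu$, and so
$$\gamma\le q/(\bar c-m)\le\mu/\sigma^2 .$$

(Part I) Suppose $x_0=0$. Then $w=g$, and
$$\mathcal L^{\xi a,c}g\le\mathcal L^cg+\varepsilon(s^2\gamma-\mu a)g'\le0 .$$
Hence $w_{\xi a}\le g$, and (B.4) holds.

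(Part II) Suppose $x_0>0$, so that $m>0$. With $y=(z-x_0)^+$ and $\kappa=\bar c\gamma^2/q$, define
$$\omega(z)=g(y)-yg'(y)=\bar u\big(1-e^{-\gamma y}-\gamma ye^{-\gamma y}\big).$$
Then $\omega'(z)=\kappa ye^{-\gamma y}\ge0$. Since $g(z)-zg'(z)$ is increasing, Lemma A.4(ii) and (iii) give
$$w(z,c)-zw_x(z,c)\ge\omega(z)\quad\text{for almost every }z. \tag{B.5}$$

Let $\mathcal G^c\omega=\mathcal L^c\omega-c$. This vanishes for $z<x_0$ and is nonincreasing in $c$. For $z>x_0$, direct differentiation and the equation for $\gamma$ give
$$\mathcal G^{\bar c}\omega=\tfrac12s^2\kappa e^{-\gamma y}-\bar c(1-e^{-\gamma y}). \tag{B.6}$$
Since $\omega\ge\frac12\kappa y^2e^{-\gamma y}$, we also have
$$\mathcal G^0\omega\le\kappa e^{-\gamma y}\Big(\frac{s^2}2+my-\frac{qy^2}2\Big)\le\frac\kappa2\Big(s^2+\frac{m^2}q\Big)\le\frac{qs^2+m^2}{2(\bar c-2m)}\le b. \tag{B.7}$$
The third inequality uses $\gamma\le q/(\bar c-m)$. The fourth, and the positivity of $\bar c-2m$, follow from
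$$qs^2+m^2+4mb\le q\sigma^2+2(m+b)^2\le2b\bar c .$$

Now put $\tilde c=(c+\varepsilon b)/\xi$ and
$$\varphi(x,c)=\xi\,w(x/\xi,\tilde c\wedge\bar c)+\varepsilon\,\omega(x/\xi).$$
This function is bounded, nonnegative and nonincreasing in $c$. With $z=x/\xi$,
$$\mathcal L^{\xi a,c}\varphi(x,c)=\xi\,\mathcal L^{\tilde c}w(z,\tilde c\wedge\bar c)+\varepsilon\big(\mathcal G^{\tilde c}\omega(z)-b\big). \tag{B.8}$$
We check that (B.8) is nonpositive. If $\tilde c\le\bar c$, this follows from Lemma A.4(i) and (B.7).

If $\tilde c>\bar c$, the first term of (B.8) is $\xi(\tilde c-\bar c)(1-g'(z))$, where $\xi(\tilde c-\bar c)\le\varepsilon(\bar c+b)$. For $z<x_0$, both terms are nonpositive. For $z>x_0$, we have $g'(z)=e^{-\gamma y}$. Then (B.6) bounds (B.8) by $\varepsilon e^{-\gamma y}(\frac12s^2\kappa-b)$, which is nonpositive by (B.7).

Lemma A.3(ii) and $\tilde c\wedge\bar c\ge c$ now give
$$w_{\xi a}(x,c)\le\xi\,w(x/\xi,c)+\varepsilon\,\omega(x/\xi).$$
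By (B.5),
$$w(x,c)-\xi w(x/\xi,c)=\int_\xi^1\frac d{dt}\big[t\,w(x/t,c)\big]\,dt\ge\int_\xi^1\omega(x/t)\,dt\ge\varepsilon\,\omega(x).$$
Finally, $\omega(x/\xi)-\omega(x)\le K\ln(1/\xi)$ with $K=\sup_zz\omega'(z)$. This constant is locally bounded in $a$ because $\gamma$ and $x_0$ are continuous in $a$. This proves (B.4). ∎

## Appendix C The Cramér–Lundberg Model

**Proof of Theorem 3.5.** Let $v$ be the value with $A\equiv1$, extended by zero to negative reserves. We use the following facts from Azcue and Muler (2014, Chapter 1). On $[0,\infty)$, the function $v(x)-x$ is continuous, nonnegative, nondecreasing and bounded. For stopping times $T\le\tau$,
$$v(x)=\sup_D\mathbb E\Big[\int_{[0,T]}e^{-qt}\,dD_t+e^{-qT}v(X_T)\Big]. \tag{C.1}$$

(Part I) We show that $v(x)/x$ is nonincreasing. Let
$$\zeta(y)=p-\lambda\mathbb E[Z\wedge y]-qy .$$
This function is strictly decreasing, with a zero $y_0>0$. Dynkin's formula for $x^+$ gives
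$$\mathbb E\Big[\int_{[0,T]}e^{-qt}\,dD_t+e^{-qT}X_T^+\Big]=x+\mathbb E\int_0^Te^{-qt}\zeta(X_t)\,dt. \tag{C.2}$$

Start from $y>y_0$ and take $T=\inf\{t:X_t\le y_0\}$. By (C.1) and (C.2),
$$v(y)-y\le\sup_D\mathbb E\big[e^{-qT}(v(X_T)-X_T^+)\big]\le v(y_0)-y_0 .$$
Thus $v(x)-x$ is constant on $[y_0,\infty)$, and the claim holds there.

For $0<x<y\le y_0$, start from $x$ and pay nothing until the reserve reaches $y$ or ruin occurs. There are no upward jumps, so (C.2) gives $y\,\mathbb E[e^{-qT};X_T=y]\ge x$. Hence $v(x)\ge xv(y)/y$.

(Part II) The function $v^\varepsilon$ is smooth, nonnegative and Lipschitz on $\mathbb R$. As in Lemma A.4(i), averaging (C.1) gives, for $x\ge0$,
$$p(v^\varepsilon)'(x)+\lambda\mathbb E[v^\varepsilon(x-Z)-v^\varepsilon(x)]-qv^\varepsilon(x)\le0,\qquad(v^\varepsilon)'(x)\ge1 .$$
By Part I, $v^\varepsilon(x)/x$ is nonincreasing. Therefore $\varphi(x,a)=a\,v^\varepsilon(x/a)$ is nondecreasing in $a>0$ for $x\ge0$.

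The function $\varphi(\cdot,a)$ satisfies the same two inequalities with $p$ and $Z$ replaced by $ap$ and $aZ$. Adding the drift $-b(1-a)\le0$ preserves them. Its Lipschitz constant $K_\varepsilon$ does not depend on $a$.

Given a policy, round $A$ up to the grid $\{1/j,2/j,\dots,1\}$ and call the result $A^j$. Replacing $A^j$ by $A$ in the premium and claim terms changes the generator by at most $K_\varepsilon(p+\lambda\mathbb EZ)/j$. The jumps of $A^j$ can only lower $\varphi$. Dynkin's formula applied to $e^{-qt}\varphi(X_t,A_t^j)$ therefore bounds the payoff by
$$v^\varepsilon(x)+\frac{K_\varepsilon(p+\lambda\mathbb EZ)}{qj}.$$
Let $j\to\infty$ and then $\varepsilon\to0$. ∎

## References

Albrecher, H., Azcue, P., and Muler, N. (2022). Optimal ratcheting of dividends in a Brownian risk model. *SIAM Journal on Financial Mathematics* 13. arXiv:2012.10632.

Albrecher, H., Bäuerle, N., and Bladt, M. (2018). Dividends: From refracting to ratcheting. *Insurance: Mathematics and Economics* 83.

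Asmussen, S., Højgaard, B., and Taksar, M. (2000). Optimal risk control and dividend distribution policies. Example of excess-of-loss reinsurance for an insurance corporation. *Finance and Stochastics* 4.

Azcue, P., and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Mathematical Finance* 15.

Azcue, P., and Muler, N. (2014). *Stochastic Optimization in Insurance: A Dynamic Programming Approach*. Springer.

Boonen, T. J., and Dela Vega, E. J. C. (2024). Optimal ratcheting of dividends with irreversible reinsurance. arXiv:2408.16989.

Brachetta, M., and Ceci, C. (2021). Optimal reinsurance problem under fixed cost and exponential preferences. *Mathematics* 9.

Décamps, J.-P., Gensbittel, F., Mariotti, T., and Villeneuve, S. (2025). A class of singular control problems with tipping points. arXiv:2510.16599.

Décamps, J.-P., and Villeneuve, S. (2007). Optimal dividend policy and growth option. *Finance and Stochastics* 11.

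de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* 2.

Dickson, D. C. M., and Waters, H. R. (2004). Some optimal dividends problems. *ASTIN Bulletin* 34.

Federico, S., Ferrari, G., and Torrente, M.-L. (2024). Irreversible reinsurance: Minimization of capital injections in presence of a fixed cost. *Mathematics and Financial Economics* 18.

Ferrari, G., and Rodosthenous, N. (2025). On the singular control of a diffusion and its running infimum or supremum. arXiv:2501.17577.

Guan, C., and Xu, Z. Q. (2024). Optimal ratcheting of dividend payout under Brownian motion surplus. *SIAM Journal on Control and Optimization* 62.

Hipp, C., and Taksar, M. (2010). Optimal non-proportional reinsurance control. *Insurance: Mathematics and Economics* 47.

Højgaard, B., and Taksar, M. (1999). Controlling risk exposure and dividends payout schemes: Insurance company example. *Mathematical Finance* 9.

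Liang, X., Liang, Z., and Young, V. R. (2020). Optimal reinsurance under the mean–variance premium principle to minimize the probability of ruin. *Insurance: Mathematics and Economics* 92.

Ly Vath, V., Pham, H., and Villeneuve, S. (2008). A mixed singular/switching control problem for a dividend policy with reversible technology investment. *Annals of Applied Probability* 18.

Radner, R., and Shepp, L. (1996). Risk vs. profit potential: A model for corporate strategy. *Journal of Economic Dynamics and Control* 20.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12.

Taksar, M., and Zhou, X. Y. (1998). Optimal risk and dividend control for a company with a debt liability. *Insurance: Mathematics and Economics* 22.

Yan, T., Park, K., and Wong, H. Y. (2022). Irreversible reinsurance: A singular control approach. *Insurance: Mathematics and Economics* 107.
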